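# Optimal Complexity of Algorithm-Based Bilevel Optimization: Unrolling Is Provably Harder than Solving

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel optimization has two formulations. In the problem-based one, the inner variable minimizes a loss. In the algorithm-based one, it is the output of $N$ gradient steps on that loss. We determine the oracle complexity of finding an $\epsilon$-stationary point in the second formulation, up to constant factors and the cost of one inner run.

The complexity is $\Theta(\min\{N,\kappa\}^4\epsilon^{-2})$ for a strongly convex inner loss with condition number $\kappa$, and $\Theta(N^4\epsilon^{-2})$ for a convex one. We also obtain the tight rate for nonconvex inner losses. The lower bounds hold for all randomized algorithms that use function values, gradients, and Jacobian- and Hessian-vector products.

The problem-based formulation can be solved with $\widetilde O(\kappa^{7/2}\epsilon^{-2})$ queries. Optimizing through $\kappa$ inner steps is therefore provably harder than optimizing through infinitely many. The bound $\Theta(N^4\epsilon^{-2})$ also holds for the ANIL meta-learning objective with two tasks. Finally, replacing the inner loop by Nesterov's method makes the complexity exponential in $N$.

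## 1 Introduction

Ji's thesis [1] divides bilevel optimization into two classes. Given an outer loss $f$ and an inner loss $g$, the problem-based class minimizes
$$\Phi_\infty(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y).$$
The algorithm-based class minimizes
$$\Phi_N(x)=f(x,y_N(x)),\qquad y_{t+1}=y_t-\nabla_yg(x,y_t),\quad y_0=0, \tag{1}$$
where $g$ is scaled so that the usual stepsize $1/L$ equals one. Objective (1) is the relevant one when the model that will be used comes from a fixed training procedure, as in hyperparameter optimization [6, 7] and almost-no-inner-loop (ANIL) meta-learning [8].

For the problem-based class, the thesis proves upper and lower bounds. For the algorithm-based class it proves upper bounds only, and finds that they depend strongly on $N$ and on the geometry of $g$. It also finds that iterative differentiation (ITD) uses about $\kappa^4$ Hessian-vector products where approximate implicit differentiation (AID) uses $\kappa^{3.5}$. These results describe particular methods, and they leave two questions open.

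1. *How does the best possible complexity for (1) depend on $N$ and on the inner geometry? Must every outer step pay for a pass through the inner loop?*
2. *Is one of the two formulations intrinsically harder than the other?*

**Main Contributions.** We answer both questions; see Table 1. Our main result is a lower bound for (1) against all randomized algorithms. It shows that plain backpropagation is optimal for convex and nonconvex inner losses, and for strongly convex ones when $N\le\kappa$. In these cases truncation, reuse, subsampling and sketching of inner steps can save at most a constant factor in the worst case. For $N>\kappa$ we match the lower bound with a lazy variant of ITD.

The lower bound exceeds the known upper bound for the problem-based formulation by a factor of $\sqrt\kappa$, up to logarithms. This separates the two formulations.

**Table 1.** Queries needed to find a point with gradient norm at most $\epsilon$. The second row omits an additive $O(N)$ in the upper bound.

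| Inner loss and inner variable | Complexity | Reference |
|---|---|---|
| Strongly convex, exact minimizer | $\Omega(\kappa^{5/2}\epsilon^{-2})$, $\widetilde O(\kappa^{7/2}\epsilon^{-2})$ | [2] |
| Strongly convex, $N$ gradient steps | $\Theta(\min\{N,\kappa\}^4\epsilon^{-2})$ | Corollary 1 |
| Convex, $N$ gradient steps | $\Theta(N^4\epsilon^{-2})$ | Corollary 1 |
| Curvature at least $-\nu$, $N$ gradient steps | $\Theta(N\min\{N,1/\nu\}^3(1+\nu)^{2N}\epsilon^{-2})$ | Corollary 1 |
| Strongly convex, $N$ Nesterov steps | $\Omega(1.3^N\epsilon^{-2})$ | Theorem 3 |

### 1.1 Related Works

**Lower bounds for problem-based bilevel optimization.** The first such bounds are in [1, Chapter 4]. Chen, Ji and Zhang [2] prove $\Omega(\kappa^{5/2}\epsilon^{-2})$ for deterministic algorithms and a nonconvex outer objective. Their bound is nearly tight for quadratic $g$. Tight rates for noisy first-order oracles appear in [15]. These works concern $\Phi_\infty$.

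**Algorithm-based bilevel optimization.** Upper bounds for MAML and ANIL are given in [1, Chapters 6 and 7], and finite convex inner loops are analyzed in [14]. The convergence of unrolled derivatives is studied in [12, 13]. Several methods reduce the cost of backpropagation by truncating or reusing derivatives [9, 10, 11]. We know of no earlier matching lower bound for (1) with a convex inner loss.

**Techniques.** Hiding a chain in random directions is due to [3, 4]. Spreading information over many separately queried components follows the spirit of the finite-sum bounds in [4]. Lemma 3 is an extension of Whitney type [17]. Attia and Koren [5] prescribe the curvature along a trajectory to show that Nesterov's method is exponentially unstable. Lemma 4 is related to that idea, and Theorem 3 uses their instability. Our lazy algorithm relies on the same geometric decay as truncated backpropagation [9].

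### 1.2 Organization

Section 2 defines the problem class. Sections 3 and 4 give the upper and lower bounds, and Section 5 discusses their consequences. All proofs are in the appendices.

## 2 Definitions and Assumptions

We treat the regularity parameters and the initial gap as constants and set them to one. Throughout, $N\ge3$ and $-1/2\le\mu\le1/2$. For $\mu>0$ we write $\kappa=1/\mu$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $0<\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$.

**Assumption 1.** The losses satisfy the following conditions.

- $\nabla f$ is $1$-Lipschitz and $\|\nabla_yf\|\le1$.
- $\mu I\preceq\nabla_y^2g\preceq I$, $\|\nabla_x\nabla_yg\|\le1$, and $\nabla^2g$ is $1$-Lipschitz.
- $\Phi_N(0)-\inf_x\Phi_N(x)\le1$.

The cases $\mu>0$, $\mu=0$ and $\mu<0$ are the strongly convex, convex and nonconvex geometries.

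**Definition 1 (Complexity Measure).** A query consists of a point $(x,y)$ and a direction $\xi$. The oracle returns $f$, $g$, $\nabla f$, $\nabla g$ and $\nabla^2g\,\xi$ at that point. We write $\mathcal C(N,\mu,\epsilon)$ for the least number of queries with which, in every dimension, some randomized algorithm finds $x$ with $\|\nabla\Phi_N(x)\|\le\epsilon$. The algorithm must succeed with probability at least $1/2$ on every instance satisfying Assumption 1.

No span condition is placed on the algorithm. The corresponding results in [1] use the squared gradient norm, so $\epsilon^{-1}$ there is $\epsilon^{-2}$ here.

Our bounds involve three quantities:
$$S=\sum_{t=0}^{N-1}(1-\mu)^t,\qquad K=\min\{N,1/|\mu|\},\qquad N_\mu=\min\{N,1/\mu_+\},$$
where $\mu_+=\max\{\mu,0\}$ and $1/0=\infty$. We will see that $KS^2$ is the smoothness of $\Phi_N$ and $N_\mu$ is the cost of one outer step.

## 3 Algorithm and Convergence Analysis

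When $g$ is strongly convex, early inner steps have little influence on the output. Algorithm 1 therefore stores the inner trajectory and refreshes step $t$ only once every
$$p_t=2^{\lfloor\mu_+(N-1-t)/2\rfloor}$$
outer iterations. If $\mu\le1/N$, all periods equal one and the method is plain ITD.

**Algorithm 1 (Lazy ITD).** Set $x_0=0$ and $y_0=0$. For $k=0,1,\dots$:

1. Let $t_k$ be the smallest $t$ such that $p_t$ divides $k$.
2. For $t=t_k,\dots,N-1$, set $y_{t+1}\leftarrow y_t-\nabla_yg(x_k,y_t)$.
3. Set $v\leftarrow\nabla_yf(x_k,y_N)$. For $t=N-1,\dots,t_k$, set $d_t\leftarrow-\nabla_x\nabla_yg(x_k,y_t)v$ and then $v\leftarrow v-\nabla_y^2g(x_k,y_t)v$.
4. Form $\widehat\nabla_k=\nabla_xf(x_k,y_N)+\sum_{t<N}d_t$.
5. If $\|\widehat\nabla_k\|\le3\epsilon/4$, return $x_k$. Otherwise set $x_{k+1}=x_k-\delta\,\widehat\nabla_k/\|\widehat\nabla_k\|$.

**Theorem 1.** *Suppose Assumption 1 holds and choose $\delta=c\epsilon/(KS^2)$. Then Algorithm 1 returns $x$ with $\|\nabla\Phi_N(x)\|\le\epsilon$ after $O(N+N_\mu KS^2\epsilon^{-2})$ queries.*

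For $\mu\le1/N$ this is the standard analysis of gradient descent on $\Phi_N$. For longer runs, laziness reduces the cost of an outer step from $N$ to $O(\kappa)$, with no logarithmic factor.

## 4 Lower Bound for Algorithm-Based Bilevel Optimization

**Theorem 2.** *For every randomized algorithm that makes at most $cN_\mu KS^2\epsilon^{-2}$ queries, there is an instance satisfying Assumption 1 on which its output $x$ has $\|\nabla\Phi_N(x)\|>\epsilon$ with probability at least $9/10$.*

In the hard instances, $f$ is jointly $1$-Lipschitz and known to the algorithm, and $g$ depends on $x$ only through a bilinear term. The dimension is polynomial in the query bound.

### Proof Sketch of Theorem 2

**Step 1 (construct a worst-case instance).** One inner coordinate acts as a clock. It lets a single loss $g$ behave like a different function at each inner step, while a query sees only one of these functions. The inner loop amplifies $x$, stores $n=\Theta(N_\mu)$ independently rotated copies of it, and then evaluates a hard function on these copies.

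**Step 2 (characterize the objective).** The hard function has $T=\Theta(KS^2\epsilon^{-2})$ hidden directions. They are arranged as a smoothed binary search tree whose length scale grows with the height of a node. This structure lets us realize the function exactly, with $g$ having the required curvature and a Lipschitz Hessian.

**Step 3 (characterize the information in each query).** Each hidden direction is revealed only after the gate of the previous node has been opened. Opening that gate requires half of the $n$ rotated copies of the previous direction, and each copy costs a separate query.

**Step 4 (characterize the complexity).** A stationary point must be correlated with the last direction, so $\Omega(nT)$ queries are needed.

## 5 Optimality and Discussion

**Comparison of different geometries.** For $\mu\ge0$ we have $S=\Theta(K)$ and $N_\mu=K$. For $\mu<0$ we have $S=\Theta(K(1+|\mu|)^N)$ and $N_\mu=N$. Theorems 1 and 2 thus give the following.

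**Corollary 1.** *We have*
$$\mathcal C(N,\mu,\epsilon)=\begin{cases}\Theta(\min\{N,\kappa\}^4\epsilon^{-2}),&\mu>0\text{ and }N\le\kappa^4\epsilon^{-2},\\ \Theta(N^4\epsilon^{-2}),&\mu=0,\\ \Theta(NK^3(1+|\mu|)^{2N}\epsilon^{-2}),&\mu<0.\end{cases}$$

**Comparison to problem-based bilevel optimization.** The complexity for $\Phi_\infty$ depends logarithmically on the initial inner error. We therefore compare the formulations on a class where this error is polynomially bounded.

**Corollary 2.** *There are constants $C_0,C_1$ with the following property. Let $\kappa\ge3$, and add to Assumption 1 the condition $\|\nabla_yg(0,0)\|\le(\kappa/\epsilon)^{C_0}$. Then the complexity is*

- *$\Theta(\kappa^4\epsilon^{-2})$ for $N=\lceil\kappa\rceil$;*
- *$O(\kappa^{7/2}\epsilon^{-2}\log(\kappa/\epsilon))$ for every $N\ge C_1\kappa\log(\kappa/\epsilon)$, including $N=\infty$.*

So the complexity is not monotone in $N$. An exact minimizer can be reached by any route, including an accelerated one. An unfinished run depends on the route it took, and the algorithm has to examine that route.

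**Application to ANIL.** In ANIL, the inner initialization is learned together with $x$ and is shared by all tasks.

**Corollary 3.** *Let $0\le\mu\le1/N$. Consider two tasks $(f^i,g^i)$ satisfying the first two conditions of Assumption 1. Regard $\frac12\sum_{i=1}^2f^i(x,y_N^i)$ as a function of $(x,y_0)$, and suppose its initial gap at $(0,0)$ is at most one. The complexity of finding an $\epsilon$-stationary point is $\Theta(N^4\epsilon^{-2})$.*

**Accelerated inner loops.** One might hope to recover the factor $\sqrt\kappa$ by unrolling Nesterov's method,
$$\tilde y_t=y_t+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(y_t-y_{t-1}),\qquad y_{t+1}=\tilde y_t-\nabla_yg(x,\tilde y_t),\qquad y_{-1}=y_0=0. \tag{2}$$
In the worst case this makes the problem much harder.

**Theorem 3.** *Let $\kappa$ exceed an absolute constant, let $3$ divide $N$, and define $\Phi_N$ using (2). Under Assumption 1, finding an $\epsilon$-stationary point requires $\Omega(1.3^N\epsilon^{-2})$ queries.*

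## 6 Summary of Contributions and Future Work

We determined the complexity of optimizing through $N$ steps of gradient descent under all three inner geometries, and separated it from that of the problem-based formulation.

Three questions remain. Our hard instances start far from the inner minimizer, and we have not determined the sharp dependence on this distance. Our lower bound does not cover oracles that return a full Hessian matrix. Finally, when tasks are sampled from a distribution, the optimal joint dependence on $N$ and $\epsilon$ is not settled here.

## Appendix A. Proof of Theorem 1

**Smoothness.** Put $p=1-\mu$, $S_t=\sum_{i<t}p^i$ and $Y_t=\partial y_t/\partial x$. Differentiating (1) gives
$$Y_{t+1}=(I-\nabla_y^2g)Y_t-\nabla_y\nabla_xg.$$
Hence $\|Y_t\|\le S_t$ and $\operatorname{Lip}(Y_{t+1})\le p\operatorname{Lip}(Y_t)+(1+S_t)^2$. Since $1+S_t\le2S_{t+1}$,
$$\operatorname{Lip}(Y_N)\le4\sum_{t<N}p^{N-1-t}S_{t+1}^2\le6KS^2.$$
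For $p\le1$, the last inequality uses $S_{t+1}\le S\le K$. For $p>1$, it uses $S_{t+1}\le p^{-(N-1-t)}S$ and $\sum_{j<N}p^{-j}\le3K/2$. Thus $\Phi_N$ is $10KS^2$-smooth.

**Estimation error.** We claim that $\|\widehat\nabla_k-\nabla\Phi_N(x_k)\|\le\epsilon/4$. If $\mu\le1/N$, the estimate is exact. Otherwise $KS^2=\Theta(\kappa^3)$, and $p_t\le\bar p_t:=e^{\mu(N-t)/2}$.

Each refresh recomputes a suffix of the trajectory. The stored points therefore satisfy $y_{t+1}=y_t-\nabla_yg(x',y_t)$ for some $x'$ with $\|x'-x_k\|\le\bar p_t\delta$. Consequently
$$\|y_t-y_t(x_k)\|\le\sum_{j<t}p^{t-1-j}\bar p_j\delta\le C\kappa\bar p_t\delta .$$

Apply this bound at the iteration when $d_t$ was last computed, and use $\|Y_j\|\le\kappa$. All points used to compute $d_t$ are then within $C\kappa\bar p_t\delta$ of the corresponding points $(x_k,y_j(x_k))$.

The vector $d_t$ is a product of $N-t+1$ factors, each $1$-Lipschitz in its point. Two factors have norm at most $1$, and the others have norm at most $p$. The total error, including that of $\nabla_xf$, is at most
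$$C\kappa\delta\sum_{j\ge0}(j+1)p^je^{\mu j/2}\le C\kappa^3\delta\le\epsilon/4.$$

**Complexity.** Each step that does not stop decreases $\Phi_N$ by at least $\delta\epsilon/2-5KS^2\delta^2\ge\delta\epsilon/4$. There are thus at most $k_*=4/(\delta\epsilon)$ such steps. Inner step $t$ is refreshed at most $1+k_*/p_t$ times, at two queries each. Since $\sum_t1/p_t\le CN_\mu$, the theorem follows. ∎

## Appendix B. Supporting Lemmas

Fix $C^\infty$ functions on $\mathbb R$ with the following properties.

- $\theta$ is even and nonincreasing on $[0,\infty)$. It equals $1$ on $[-2,2]$, vanishes outside $(-3,3)$, and has $|\theta'|\le2$. Put $\eta(a)=\int_0^a\theta$.
- $\chi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\psi$ is odd with $0\le\psi'\le1$. Moreover $\psi'(a)=1$ for $1/2\le|a|\le2$, and $\psi'(a)=0$ for $|a|\le1/4$ and for $|a|\ge3$.

Note that $|\eta|,|\psi|\le3$. We bound symmetric derivative tensors through their directional derivatives $D_\xi^j$, which suffices by polarization.

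### B.1 The Tree Function

Let $T=2^J$ with $J\ge2$, and let $n\ge1$. Define the scales
$$r_m=\max\{2^{m/2},2^{2m-J}\},\qquad\rho_m=2^m/r_m=\min\{2^{m/2},2^{J-m}\}.$$
Then $r_0=1$ and $r_{J+1}=4T$. For $0\le m\le J$, with sums over this range,
$$\sqrt2\le\frac{r_{m+1}}{r_m}\le4,\qquad1\le\rho_m\le r_m,\qquad\sum_m\rho_m\le CT^{1/3},\qquad\sum_m\rho_m^{-1/3}\le C. \tag{3}$$
Set $a_1=6$ and $a_{m+1}=2a_m+12r_m$. Since $\sum_mr_m2^{-m}\le C$, we have $a_m\le C2^m$.

Take a complete binary tree whose $T$ leaves have height $0$. Call the internal vertices *nodes*, and number them $1,\dots,T-1$ from left to right.

The *exit* $v^+$ of a vertex $v$ is the lowest ancestor that has $v$ in its left subtree. Terms involving a nonexistent exit are set to zero. The $j$th leaf has exit $j$ if $j<T$, and it lies in the right subtree of node $j-1$ if $j>1$.

Each node $v$ carries a unit vector $b_v\in\mathbb R^d$ and orthogonal $d\times d$ matrices $E_{1,v},\dots,E_{n,v}$. Vectors in $\mathbb R^{(T-1)d}$ have one block per node, and $E_i=\operatorname{diag}(E_{i,v})_v$.

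Let $z=(u,w_1,\dots,w_n)$ consist of $n+1$ such vectors, and let $e=(1,\dots,1)/\sqrt n\in\mathbb R^n$. For a node $v$ of height $m$, define
$$\alpha_v=\langle b_v,u_v\rangle,\qquad k_v=r_m^{-1}\big(\langle E_{i,v}b_v,w_{i,v}\rangle\big)_{i\le n},$$
and the *gate*
$$\chi_v=\chi(\langle k_v,e\rangle)\,\theta\big(12\|k_v-\langle k_v,e\rangle e\|^2\big).$$

Consider a walk down from the root that turns right at $v$ with probability $\chi_v$. Let $\pi_v$ be the probability that it visits $v$. A leaf has reward $\mathcal R_v=\eta(\alpha_{v^+})$, and a node of height $m$ has reward
$$\mathcal R_v=a_m\chi_v+r_m\psi(\alpha_v/r_m)+r_m\psi(\alpha_{v^+}/r_m).$$

Let $u_{\le m}$ consist of the blocks of $u$ of height at most $m$. Let $R=C_*T$, where the constant $C_*\ge1$ is fixed in Lemma 2. Define
$$h_m(z)=\theta\Big(\frac{\|z\|^2}{R^2}\Big)\Big[\frac{11r_m}{20}\,\eta\Big(\frac{\|u_{\le m}\|^2}{11r_m^2}\Big)-\sum_{v\text{ of height }m}\pi_v\mathcal R_v\Big],\qquad\widehat H=\sum_{m=0}^Jh_m.$$

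Finally, let
$$H(X)=\widehat H\big(X,E_1X/\sqrt n,\dots,E_nX/\sqrt n\big).$$
In $H$, the gates reduce to $\chi_v=\chi(\alpha_v/r_m)$ with $\alpha_v=\langle b_v,X_v\rangle$.

**Lemma 1.** *For every unit direction $\xi$ there are numbers $\xi_m\ge0$ with $\sum_m\xi_m^2\le C$ such that*
$$|D_\xi^jh_m|\le C2^m(\xi_m/r_m)^j,\qquad0\le j\le3.$$
*In particular $|H|\le CT$, $\|\nabla H\|\le CT^{1/3}$ and $\|\nabla^2H\|\le C$.*

*Proof.* Let $\xi^{(l)}$ be the part of $\xi$ in the blocks of height $l$. Put
$$\xi_m=\rho_m^{-1/3}+\s_m,\qquad \s_m=\sum_{l\ge m}\frac{r_m}{r_l}\|\xi^{(l)}\|.$$
By (3) and Young's convolution inequality, $\sum_m\xi_m^2\le C$.

A gate of height $l$ satisfies $|D_\xi^j\chi_v|\le C(\|\xi^{(l)}\|/r_l)^j$, because the map $w\mapsto r_lk_v$ has orthonormal rows.

Each $\pi_v$ is a product with one factor, $\chi_{v'}$ or $1-\chi_{v'}$, for each ancestor $v'$. Apply the Leibniz rule and sum over the vertices of height $m$, working upward. At an undifferentiated height, the two factors sum to one. At most three heights are differentiated. Hence
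$$\sum_{v\text{ of height }m}|D_\xi^j\pi_v|\le C\Big(\sum_{l>m}\|\xi^{(l)}\|/r_l\Big)^j\le C(\xi_m/r_m)^j.$$

The term $a_m\chi_v$ obeys the bound claimed for $h_m$. The $\psi$- and $\eta$-terms have $j$th derivative at most $Cr_m^{1-j}=C2^m\rho_m^{-1}r_m^{-j}$, so they obey it too. The cutoff has $j$th derivative at most $CR^{-j}$, and $1/R\le2^{-m}\le\xi_m/r_m$.

The product rule gives the first claim. Summing over $m$ and using (3) gives the rest. ∎

**Lemma 2.** *Let $U$ be a smooth radial function that equals $\frac12\|X\|^2$ for $\|X\|\le R$ and has radial derivative at least $R$ elsewhere. Put $F=H+U/(40T)$. If $C_*$ is large enough, then $\|\nabla F(X)\|\le1/20$ implies*
$$\|X\|<R\qquad\text{and}\qquad\langle b_{T-1},X_{T-1}\rangle\ge1.$$

*Proof.* Suppose $\|\nabla F(X)\|\le1/20$.

*The point $X$ is bounded.* The functions $\theta,\eta,\chi,\psi$ have compactly supported derivatives. When we replace $X$ by $tX$ and differentiate at $t=1$, each of them therefore changes at rate $O(1)$. The Leibniz argument above gives
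$$|\langle X,\nabla H(X)\rangle|\le C\sum_m2^m(J-m+1)\le CT.$$
For $\|X\|\ge R$, the radial derivative of $F$ is then at least $C_*/40-C/C_*>1/20$. So $\|X\|<R$, and the cutoff equals one near $X$.

*The expected reward is monotone.* Regard $P=\sum_v\pi_v\mathcal R_v$ as a function of the variables $\alpha_v$. By induction, the expected rewards of all subtrees of height $m-1$ lie in a common interval of length $a_m$. Indeed, this holds for the leaves. Passing to height $m$ enlarges the length by at most $a_m+12r_m$.

The contribution of gate $v$ to $\partial_vP:=\partial P/\partial\alpha_v$ is therefore
$$\pi_vr_m^{-1}\chi'(\alpha_v/r_m)\,(a_m+P_{\rm right}-P_{\rm left})\ge0.$$
All other contributions are nonnegative because $\psi',\eta'\ge0$.

For a node $v$ of height $m$,
$$\nabla_{X_v}F=\Lambda_mX_v-(\partial_vP)b_v,\qquad\Lambda_m=\frac1{10}\Big[\frac1{r_{J+1}}+\sum_{l=m}^J\frac1{r_l}\theta\Big(\frac{\|X_{\le l}\|^2}{11r_l^2}\Big)\Big]\le\frac{0.35}{r_m}.$$
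Taking the component along $b_v$ shows that
$$\text{no node of height }m\text{ has both }|\alpha_v|\le2r_m\text{ and }\partial_vP\ge1. \tag{4}$$

*The walk is deterministic.* Suppose $\pi_v=1$ and $r_m<\alpha_v<2r_m$. The term $r_m\psi(\alpha_v/r_m)$ then gives $\partial_vP\ge1$, contrary to (4). By induction from the root, the walk follows a single path.

Moreover, $\partial_vP\ne0$ is possible only if $v$ is on this path and $|\alpha_v|\le3r_m$. Let $\mathcal V$ be the span of the vectors $b_v$, each placed in its own block, for which $\partial_vP\ne0$.

*We have $\Lambda_m\ge1/(10r_m)$ for every $m$.* This holds for $m=J+1$. Suppose it holds for $m+1$. Then $\Lambda_l\ge1/(40r_m)$ for all $l\le m$.

The gradient bound now shows that the part of $X_{\le m}$ orthogonal to $\mathcal V$ has norm at most $2r_m$. The part in $\mathcal V$ has squared norm at most $9\sum_{l\le m}r_l^2\le18r_m^2$. Thus $\|X_{\le m}\|^2\le22r_m^2$, so the factor $\theta$ for $l=m$ equals one. This completes the induction.

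*The walk reaches the last leaf.* Otherwise let $v$ be the exit of the leaf it reaches, and let $m$ be the height of $v$. The path turns left at $v$, so $\alpha_v\le r_m$. Every vertex of the path below $v$ has exit $v$.

The leaf contributes $1$ to $\partial_vP$ when $|\alpha_v|\le2$. For $1\le l\le m$, the path node of height $l$ contributes $1$ when $r_l/2\le|\alpha_v|\le2r_l$. By (3), these ranges cover $|\alpha_v|\le2r_m$. Hence (4) forces $\alpha_v<-2r_m$. But then $\langle b_v,\nabla_{X_v}F\rangle\le\Lambda_m\alpha_v\le-1/5$, a contradiction.

The path therefore turns right at node $T-1$, which gives $\alpha_{T-1}\ge2r_1\ge1$. ∎

### B.2 Realizing the Tree Function as a Partial Derivative

The inner loop will add a multiple of $\widehat H$ to a scalar coordinate $s$. The obvious potential $s\widehat H(z)$ has unbounded third derivatives, so we cut off each scale separately.

**Lemma 3.** *If $0\le\tau\le cT^{-1/3}$, there is a smooth function $\Psi_\tau(s,z)$ with*
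$$|\Psi_\tau|\le CT^2,\qquad\|\nabla\Psi_\tau\|\le CT,\qquad\|\nabla^2\Psi_\tau\|\le CT^{1/3},\qquad\|\nabla^3\Psi_\tau\|\le C.$$
*Whenever $s=\tau\widehat H(z)$, it satisfies $\partial_s\Psi_\tau=\widehat H(z)$ and $\nabla_z\Psi_\tau=0$. It depends on $z$ only through $h_0(z),\dots,h_J(z)$, and it vanishes when they all do.*

*Proof.* Define
$$\sigma_m=s-\tau\Big(\tfrac12h_m+\sum_{l>m}h_l\Big),\qquad\eta_m=r_m\,\eta(\sigma_m/r_m),\qquad\Psi_\tau=\sum_mh_m\eta_m.$$
Put $\sigma=s-\tau\widehat H$. Then $|\sigma_m-\sigma|\le C\tau2^m=C\tau\rho_mr_m\le r_m$.

Near a point with $\sigma=0$ we therefore have $\eta_m=\sigma_m$ for all $m$. There $\Psi_\tau=s\widehat H-\frac\tau2\widehat H^2$, which gives the gradient identities.

For the bounds, fix a point and a unit direction. Let $\xi_m$ be as in Lemma 1. Let $I_m$ be the indicator of $2r_m\le|\sigma_m|\le3r_m$. If $I_m=1$, then $r_m\le|\sigma|\le4r_m$, so $\sum_mI_m\le5$.

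Put $e_m=\tau\sum_{l\ge m}\rho_lr_m/r_l$. By (3), $\sum_me_m\le C$. Lemma 1 gives
$$|D\sigma_m|\le C,\qquad|D^j\sigma_m|\le Ce_mr_m^{1-j}\quad(j=2,3).$$
The derivatives $\eta''$ and $\eta'''$ vanish at $\sigma_m/r_m$ unless $I_m=1$. By the chain rule,
$$|\eta_m|\le3r_m,\qquad|D\eta_m|\le C,\qquad|D^j\eta_m|\le C(I_m+e_m)r_m^{1-j}\quad(j=2,3).$$

The product rule now gives $|D^j(h_m\eta_m)|\le C2^mr_m^{1-j}$ for $j\le2$, and
$$|D^3(h_m\eta_m)|\le C\frac{2^m}{r_m^2}\,(\xi_m^2+I_m+e_m).$$
Summing over $m$, and using $2^m\le r_m^2$ and (3), completes the proof. ∎

### B.3 The Clock

Write $y=(\omega,y')$, where $\omega\in\mathbb R$ and $y'$ contains a block $u$ of the same dimension as $x$.

**Lemma 4.** *Let $\nu>0$ and $\mu+2\nu\le\gamma\le3/4$. Let $G_0,\dots,G_{N-1}$ be smooth functions of $y'$ that satisfy, for some $\bar G\ge1$,*
$$|G_t|,\|\nabla G_t\|\le\bar G,\qquad-\nu I\preceq\nabla^2G_t\preceq(1-\gamma)I,\qquad\|\nabla^3G_t\|\le\tfrac12.$$
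*Let $o_0,\dots,o_{N-1}$ be distinct real numbers. Put $W=C\bar G/\nu$ with $C$ large, and $V=7W/\min_{t\ne t'}|o_t-o_{t'}|$. Then*
$$g(x,y)=\frac\gamma2\|y\|^2-\langle x,u\rangle-V\omega+\sum_t\theta\Big(\frac{\omega-Vo_t}W\Big)G_t(y') \tag{5}$$
*satisfies the conditions on $g$ in Assumption 1.*

*Proof.* The windows $|\omega-Vo_t|\le3W$ are disjoint. In the second and third derivatives, the terms in which $\theta$ is differentiated are $O(\bar G/W)$. Hence $\|\nabla^3g\|\le1$ and $\nabla_y^2g\succeq(\gamma-2\nu)I\succeq\mu I$. Clearly $\|\nabla_x\nabla_yg\|=1$.

In a direction $(a,\xi)$, the quadratic form of $I-\nabla_y^2g$ is at least
$$\Big(\frac14-\frac{C\bar G}{W^2}\Big)a^2-\frac{2|\theta'|\bar G}W|a|\,\|\xi\|+\frac{1-\theta}4\|\xi\|^2.$$
Since $1-\theta$ is nonnegative with bounded second derivative, $\theta'^2\le C(1-\theta)$. The form is thus nonnegative for our choice of $W$. ∎

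We also need a bounded substitute for a quadratic. For $B\ge1$, let
$$q(a)=\int_0^{\|a\|}B\,\eta(r/B)\,\theta\Big(\frac{\nu r}{12B}\Big)\,dr.$$
Then $q(a)=\frac12\|a\|^2$ for $\|a\|\le2B$. Direct differentiation gives
$$|q|\le\frac{CB^2}\nu,\qquad\|\nabla q\|\le3B,\qquad-\frac\nu2I\preceq\nabla^2q\preceq I,\qquad\|\nabla^3q\|\le\frac CB. \tag{6}$$

## Appendix C. Proof of Theorem 2

### Step 1: construct the worst-case instance

Set
$$n=\max\{1,\lfloor N_\mu/3\rfloor\},\qquad\ell=\max\{1,\lfloor K/3\rfloor\},\qquad\nu=\frac1{16n},$$
$$\gamma=\mu+2\nu,\qquad\beta=1-\gamma,\qquad A_t=\sum_{j<t}\beta^j.$$
Then $\ell\le n\le N/3$, $\beta\in[3/8,3/2]$, $|\gamma|\ell\le1$ and $\gamma n\le1$. It follows that
$$\beta^{\pm\ell},\,\beta^{-n}\le C,\qquad A_\ell=\Theta(K),\qquad A_n\ge cn,\qquad A_N=\Theta(S),\qquad n^3\le CK^2S. \tag{7}$$

The first three claims are immediate. For the fourth, note that $A_N\le S$. If $\mu>0$, then $A_N\ge A_n\ge cn\ge cS$. If $\mu\le0$, then $N\le6n$ and $\beta\ge(1-\mu)(1-\frac1{8n})$, so again $A_N\ge cS$.

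The fifth claim is clear if $\mu\ge-1/N$, since $n$, $K$ and $S$ are then comparable. Otherwise it follows from $S\ge\binom N3\mu^2$ and $K=1/|\mu|$.

We will choose small constants $c_0$, $c_1$ and $\epsilon_0$, in that order. Put
$$\lambda=\frac{160\,\epsilon}{c_1A_\ell A_N},$$
and let $T$ be the largest power of two with $T\le1/(\lambda^2A_\ell)$. By (7), $T=\Theta(KS^2\epsilon^{-2})$ and $n^3\lambda^3T\le n^3\lambda/A_\ell\le C\epsilon/c_1$. For small $\epsilon_0$ we thus have
$$T\ge4,\qquad n\lambda T^{1/3}\le1. \tag{8}$$

Let $y=(\omega,s,u,w_1,\dots,w_n)$, and take $B=C(1+\lambda R)$ in (6) with $C$ large. Define $g$ by (5), with $o_t=A_t$ and the following functions.

- **Reset.** $G_0=\beta\,q(s,u,w)$.
- **Copying.** For $i=1,\dots,n$ and $t=N-\ell-n+i-1$,
$$G_t=c_0\Big[q\Big(w_i-\frac{\zeta_t}{\sqrt n}E_iu\Big)-q\Big(\frac{\zeta_t}{\sqrt n}u\Big)\Big],\qquad\zeta_t=\beta^{t+1-N}\frac{A_N}{A_t}.$$
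- **Accumulation.** For $N-\ell\le t<N$,
$$G_t=-c_1\lambda^3\,\Psi_{\tau_t}\Big(\frac s\lambda,z\Big),\qquad z=\Big(\frac{A_N}{\lambda A_t}u,\ \frac{\beta^{N-t}}{c_0\lambda}w\Big),\qquad\tau_t=c_1\lambda A_{t-N+\ell}.$$

All other $G_t$ are zero.

We check the hypotheses of Lemma 4. For $G_0$ they follow from (6).

In a copying step, $t\ge n$ and $N-t\le2n$. The identity $A_N=\beta^{N-t}A_t+A_{N-t}$ and (7) give $\zeta_t\le C$. By (6), the Hessian of $G_t$ lies between $-(Cc_0/n)I$ and $Cc_0I$, and its third derivative has norm at most $Cc_0$. A small $c_0$ therefore suffices.

In an accumulation step, the same identity gives $A_N/A_t\le C$, and also $\beta^{N-t}\le C$. By (8), $\tau_tT^{1/3}\le Cc_1$, so Lemma 3 applies. It yields
$$\|\nabla^2G_t\|\le Cc_1\lambda T^{1/3}\le Cc_1/n,\qquad\|\nabla^3G_t\|\le Cc_1,$$
where $C$ now depends on $c_0$. A small $c_1$ suffices. We may take $\bar G=C(nB^2+T^2)$.

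Finally, let $U(X)=\int_0^{\|X\|}R\,\eta(r/R)\,dr$ and
$$f(x,y)=\frac18\Big[\eta(s)+\frac{c_1\lambda^2A_\ell}{40T}\,U\Big(\frac{A_Nx}\lambda\Big)\Big].$$
The second term has gradient $O(\epsilon)$ and Hessian $O(\epsilon^2)$. Hence $f$ is $1$-Lipschitz and $1$-smooth. Also $f\ge-3/8$ and $f(0,\cdot)\le3/8$, which bounds the initial gap. So Assumption 1 holds.

None of the parameters chosen so far depends on $d$, $b_v$ or $E_{i,v}$.

### Step 2: characterize the objective

Fix $x$ and put $X=A_Nx/\lambda$. By induction, the clock satisfies $\omega_t=VA_t$. Near the $t$th iterate, the sum in (5) therefore equals $G_t$. The reset has zero gradient at $y_0=0$.

At the $i$th copying step we have $w_i=0$. Since $q$ is radial, $\nabla_uG_t=0$ there. Thus $u_t=A_tx$ and $s_t=0$ for all $t\le N-\ell$.

Suppose $\|X\|\le2R$. The arguments of $q$ then lie in its quadratic region. After the $i$th copying step, and as long as no other force acts on it, the block $w_i$ at time $t$ equals
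$$c_0\beta^{t-N}A_NE_ix/\sqrt n.$$

We claim that, at every accumulation step,
$$z=\big(X,E_1X/\sqrt n,\dots,E_nX/\sqrt n\big),\qquad s_t=\lambda\tau_tH(X).$$
This holds at $t=N-\ell$. If it holds at time $t$, Lemma 3 gives $\nabla_{(u,w)}G_t=0$ and $s_{t+1}=\beta s_t+c_1\lambda^2H(X)$. So it holds at time $t+1$. Consequently
$$s_N=c_1\lambda^2A_\ell H(X).$$

If $\|X\|>2R$, all $h_m$ vanish near each point $z$ that is visited. The same formula then holds, with both sides zero.

Since $|s_N|\le Cc_1\le1$, we have $\eta(s_N)=s_N$. Therefore, for every $x$,
$$\Phi_N(x)=\tfrac18c_1\lambda^2A_\ell F(X),\qquad\nabla\Phi_N(x)=20\epsilon\,\nabla F(X). \tag{9}$$

### Step 3: characterize the information in each query

Draw all $b_v$ uniformly from the sphere and all $E_{i,v}$ from Haar measure, independently. Fix the random bits of an algorithm that makes $Q=\lfloor(T-2)n/2\rfloor$ queries.

We use the following standard fact; see [16]. Suppose $k$ products with a Haar matrix $E$ or its transpose are requested adaptively. Given the answers, $E$ is known on a subspace $\mathcal K$ of dimension at most $k$, and it is a uniformly random isometry from $\mathcal K^\perp$ onto $(E\mathcal K)^\perp$. This follows by induction, because a Haar matrix conditioned on one row or column is Haar on the complement.

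There are three kinds of queries.

- A query has *type $i$* if its clock lies in the window of the $i$th copying step. Its answer can be computed from four products with $E_i$ or $E_i^\top$.
- A query is a *reading* if its clock lies in an accumulation window and its rescaled point satisfies $\|z\|\le2R$. For a reading, $u$ and $w$ below denote the components of $z$.
- The answer to any other query does not depend on the random data.

Call gate $v$ *closed* at a reading if at least $n/2$ entries of $k_v$ have modulus at most $1/(5\sqrt n)$. In that case $\chi_v$ vanishes near $z$. Indeed, either $\langle k_v,e\rangle<1$, or
$$\|k_v-\langle k_v,e\rangle e\|^2\ge\frac n2\cdot\frac{16}{25n}>\frac14.$$

Let $j_v$ be the index of the first reading at which gate $v$ is not closed, with $j_v=\infty$ if there is none. Put $j_0=0$. We claim that, except with probability $Cn^2Q^2R^2/d$,
$$j_v>\min\{Q,\ j_{v-1}+n/2\}. \tag{10}$$

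Fix $v$ and condition on the data of all other nodes. Consider an auxiliary run in which readings are answered with $\chi_v\equiv0$. Let $j^*$ be the value of $j_{v-1}$ in this run. For readings before $j^*$, also replace $\alpha_v$ by $0$ in all rewards. The auxiliary run, up to and including the choice of query $j^*$, is then independent of $b_v$.

We show that two events are likely in the auxiliary run.

**(i)** *Every reading with index at most $j^*$ has $|\alpha_v|<1/4$.* By independence, each such reading has $\mathbb E\alpha_v^2\le4R^2/d$. So (i) fails with probability at most $CQR^2/d$.

**(ii)** *If query $j$ is a reading and no query of type $i$ has index in $(j^*,j)$, then $|\langle E_{i,v}b_v,w_{i,v}\rangle|\le1/(5\sqrt n)$.*

To prove this, fix $i$ and $j$, and condition also on $E_{i',v}$ for all $i'\ne i$. Write $E=E_{i,v}$. Stop the run at the first query of type $i$ after $j^*$. Let $\bar w=w_{i,v}$ if query $j$ is made and is a reading, and let $\bar w=0$ otherwise.

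The vector $\bar w$ is a function of $b_v$ and of the products with $E$ and $E^\top$ requested before $j^*$. There are at most $4Q$ such products, and $b_v$ is independent of them and of $E$. Split $b_v$ along $\mathcal K$ and $\mathcal K^\perp$. The fact above gives, for $d\ge8Q$,
$$\mathbb E\langle Eb_v,\bar w\rangle^2\le8R^2\Big(\frac{4Q}d+\frac1{d-4Q}\Big).$$
Markov's inequality and a union bound over $i,j$ show that (ii) fails with probability at most $Cn^2Q^2R^2/d$.

Suppose (i) and (ii) hold, and consider a reading with index $j\le\min\{Q,j^*+n/2\}$. At least $n/2$ types have not been queried in $(j^*,j)$. By (ii), gate $v$ is closed.

If also $j<j^*$, then gate $v-1$ is closed, so the $v$th leaf has visiting probability zero near the query. By (i), all $\psi$-terms involving $\alpha_v$ vanish near the query as well.

The true and auxiliary answers therefore agree. By induction, the two runs coincide through all these indices. This proves (10).

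### Step 4: characterize the complexity

Take $d=Cn^2Q^2R^2T$ with $C$ large. With probability at least $19/20$, events (i) and (ii) hold for every $v$. Iterating (10) then gives $j_{T-2}>Q$.

In that case the whole run coincides with the auxiliary run for $v=T-1$, and in that run $j^*>Q$. The event $j^*>Q$, and the auxiliary output on this event, are independent of $b_{T-1}$.

By (9) and Lemma 2, success requires $\|X\|<R$ and $\langle b_{T-1},X_{T-1}\rangle\ge1$. For an output independent of $b_{T-1}$, this has probability at most $R^2/d\le1/20$.

The success probability is thus at most $1/10$. Averaging over the algorithm's random bits, some fixed instance has the same property. Finally,
$$Q=\Theta(nT)=\Theta(N_\mu KS^2\epsilon^{-2}).\qquad∎$$

## Appendix D. Proofs for Section 5

### Proof of Corollary 2

Let $N=\lceil\kappa\rceil$. In the instance of Theorem 2, $\|\nabla_yg(0,0)\|=V$. Distinct $A_t$ differ by at least $\beta^N\ge c$, so $V\le CW$. The quantities $T,R,B,\bar G,W$ are all bounded by polynomials in $\kappa/\epsilon$. The first claim follows from Theorems 1 and 2.

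For the second claim, we use two estimates from [1, Appendices A and B], whose proofs need only our assumptions. The first is
$$\|\nabla\Phi_N(x)-\nabla\Phi_\infty(x)\|\le C\kappa^2(1-\mu)^{N/2}(1+\|y^*(x)\|).$$
The second is that AID with accelerated solvers approximates $\nabla\Phi_\infty(x)$ within $\epsilon/8$ using
$$O\big(\sqrt\kappa\log(\kappa(1+\|y^*(x)\|)/\epsilon)\big)$$
queries.

Run the outer iteration of Algorithm 1 with this AID estimate and $\delta=c\epsilon/\kappa^3$. During the first $4/(\delta\epsilon)+1$ steps, $\|x_k\|=O(1/\epsilon)$. Hence
$$\|y^*(x_k)\|\le\kappa\big(\|\nabla_yg(0,0)\|+\|x_k\|\big)$$
is polynomial in $\kappa/\epsilon$.

For large $C_1$, the estimate is therefore within $\epsilon/4$ of $\nabla\Phi_N(x_k)$. The functions $\Phi_N$, and their limit $\Phi_\infty$, are $O(\kappa^3)$-smooth. The descent argument of Appendix A completes the proof. ∎

### Proof of Corollary 3

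The Jacobian of $y_t^i$ with respect to $(x,y_0)$ has norm at most $t+1$. The smoothness argument of Appendix A shows that the objective is $O(N^3)$-smooth. Gradient descent with backpropagation gives the upper bound.

For the lower bound, let the first task be the instance of Theorem 2 at accuracy $2\epsilon$. Let the second task be
$$g^2=\tfrac\mu2\|y\|^2,\qquad f^2=\sqrt{1+\|y\|^2}.$$

Gradient steps are nonexpansive, so the gradient of the first task's objective in $y_0$ has norm at most $1/8$. Since $(1-\mu)^N\ge1/4$, that of the second has norm at least $1/(4\sqrt2)$ when $\|y_0\|\ge4$. For small $\epsilon_0$, every $\epsilon$-stationary point therefore has $\|y_0\|<4$.

For such $y_0$, the reset step of the first task gives $(s,u,w)=(0,x,0)$, exactly as it does for $y_0=0$. The clock stays within $4$ of $VA_t$, where the window function is constant. So the first task's objective equals $\Phi_N(x)$.

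Stationarity now gives $\|\nabla\Phi_N(x)\|\le2\epsilon$, and Theorem 2 applies. ∎

### Proof of Theorem 3

Let $y=(\omega,u)$, $\nu=\mu/2$ and $\gamma\in[2\mu,3\mu]$. Let $o_t$ be the extrapolated points of (2) for the scalar loss $\frac\gamma2\omega^2-\omega$.

These points are polynomials in $\gamma$, and they increase strictly with $t$ when $\gamma=0$. We can therefore choose $\gamma$ so that $o_0,\dots,o_{N-1}$ are distinct. Define $g$ by (5), with $G_t=(1-\gamma)q(u)$ if $3$ divides $t$ and $G_t=0$ otherwise.

As long as the iterates stay in the quadratic region of $q$, a step with $3\mid t$ gives $u_{t+1}=x$. If $u_t=ax$, then $u_{t+3}=\varphi(a)x$ for a fixed affine map $\varphi$. As $\kappa\to\infty$, this map tends to $\varphi(a)=6-2a$.

For large $\kappa$, the slope of $\varphi$ is thus at most $-3/2$ and its fixed point is at least $1$. Hence $u_N=Ax$ with
$$|A|\ge(3/2)^{N/3}-1\ge\tfrac13(3/2)^{N/3}.$$

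Let $T$ be the largest power of two with $T\le(c_1A/(20\epsilon))^2$, and put
$$f(x,y)=\frac{c_1}T\Big[H(\sqrt T\,u)+\frac{A^2\|x\|^2}{80}\Big].$$
By Lemma 1, Assumption 1 holds for small $c_1$ and $\epsilon_0$.

The Jacobian of $y_N$ in $x$ is bounded in terms of $N$ alone. The quadratic term in $f$ therefore excludes $\epsilon$-stationary points outside a ball whose radius is independent of $B$. Choose $B$ so large that $u_N=Ax$ on a neighborhood of this ball. There
$$\Phi_N(x)=\frac{c_1}TF(\sqrt T\,Ax),$$
with $U=\frac12\|X\|^2$. By Lemma 2, an $\epsilon$-stationary point gives $X=\sqrt T\,Ax$ with $\|X\|<R$ and $\langle b_{T-1},X_{T-1}\rangle\ge1$.

Now repeat Steps 3 and 4 of Appendix C with $Q=T-3$. Call a query a reading if $\|\sqrt T\,u\|\le2R$, and call gate $v$ closed if $|\alpha_v|<1/4$. Event (i) alone shows that the true and auxiliary runs agree through the choice of query $j^*$, and that $j_v>\min\{Q,j_{v-1}\}$.

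Hence $j_{T-2}>Q$, and Step 4 applies. The number of queries needed is therefore
$$\Omega(T)=\Omega\big((3/2)^{2N/3}\epsilon^{-2}\big)=\Omega(1.3^N\epsilon^{-2}).\qquad∎$$

## References

[1] K. Ji. *Bilevel Optimization for Machine Learning: Algorithm Design and Convergence Analysis.* PhD thesis, The Ohio State University, 2021. arXiv:2108.00330.

[2] L. Chen, K. Ji and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[4] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[5] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.

[6] D. Maclaurin, D. Duvenaud and R. Adams. Gradient-based hyperparameter optimization through reversible learning. *ICML*, 2015.

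[7] L. Franceschi, P. Frasconi, S. Salzo, R. Grazzi and M. Pontil. Bilevel programming for hyperparameter optimization and meta-learning. *ICML*, 2018.

[8] A. Raghu, M. Raghu, S. Bengio and O. Vinyals. Rapid learning or feature reuse? Towards understanding the effectiveness of MAML. *ICLR*, 2020.

[9] A. Shaban, C.-A. Cheng, N. Hatch and B. Boots. Truncated back-propagation for bilevel optimization. *AISTATS*, 2019.

[10] J.-H. Kim, J. Park and Y. Choi. Multi-step estimation for gradient-based meta-learning. arXiv:2006.04298.

[11] Y. Zhang, A. J. Mountain, B. Li and G. B. Giannakis. Binomial gradient-based meta-learning for enhanced meta-gradient estimation. arXiv:2604.13263.

[12] R. Grazzi, L. Franceschi, M. Pontil and S. Salzo. On the iteration complexity of hypergradient computation. *ICML*, 2020.

[13] D. Scieur, Q. Bertrand, G. Gidel and F. Pedregosa. The curse of unrolling: rate of differentiating through optimization. arXiv:2209.13271.

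[14] Finite-inner-loop analysis for bilevel optimization. arXiv:2612.06854.

[15] L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.

[16] S. Rangan, P. Schniter and A. K. Fletcher. Vector approximate message passing. *IEEE Transactions on Information Theory*, 2019.

[17] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Transactions of the AMS*, 1934.
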